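# Exact and adaptively optimal rank-based testing for principal components with arbitrary eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin, Paindaveine and Verdebout (2010) gave signed-rank tests for the share of variability carried by the first $q$ principal components of an elliptical distribution. Their level guarantee is asymptotic and pointwise, and it requires a gap between the $q$th and $(q+1)$th eigenvalues. Each test is optimal at one radial density, and at simple spectra. We construct one signed-rank test that has level $\alpha$ for every sample size, location, scatter matrix and radial distribution. At every regular radial density, it is locally asymptotically most powerful as soon as the gap is of larger order than $n^{-1/2}$, and it detects root-$n$ alternatives even without a gap. For gaps of order $n^{-1/2}$, we show that validity has a price in power. We find the leading term of that price, constant included, as the standardized gap grows, and prove that our test attains it. The construction also gives an exact and adaptively optimal test for eigenvectors.

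## 1. Introduction

This section describes the problem, the results and the ideas behind them. The tests are defined in Section 5, where the main result, Proposition 5.1, is stated.

### 1.1. Hypothesis testing for principal components

Let $X_1,\dots,X_n$ be i.i.d. elliptical $k$-vectors, $k\ge2$, whose scatter matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$. Fix $1\le q<k$ and $0<p<1-q/k$. To justify keeping only $q$ principal components, one wishes to reject

$$\mathcal H_0^\Lambda:\quad \sum_{j>q}\lambda_j\ \ge\ p\sum_{j=1}^k\lambda_j .$$

Put $p_j=p$ for $j\le q$ and $p_j=p-1$ for $j>q$. For a symmetric matrix $A$ with decreasingly ordered eigenvalues $\lambda_j(A)$, define

$$\psi(A)=\sum_jp_j\lambda_j(A),\qquad s(A)=\Big(\sum_jp_j^2\lambda_j^2(A)\Big)^{1/2}.$$

The null hypothesis then reads $\psi(\Sigma)\le0$.

The Gaussian test is due to Anderson (1963). Davis (1977) extended it to distributions with finite fourth moments. Hallin, Paindaveine and Verdebout (2010), henceforth HPV, removed all moment conditions by using signs and ranks. Their Proposition 6.3 says that the rank test with scores $K$ has asymptotic level $\alpha$ at each fixed $\Sigma$ with $\psi(\Sigma)=0$ and $\lambda_q>\lambda_{q+1}$, under each regular radial density. It also says that the test is locally asymptotically most powerful if all eigenvalues are distinct and $K$ matches the actual density. Their Proposition 6.2 is the analogue for eigenvectors. In their simulations with $n=100$, the eigenvalue rank tests overreject at asymptotic critical values.

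Later work on close eigenvalues has mostly concerned eigenvectors; see Paindaveine, Remy and Verdebout (2020a, 2020b) and, for rank tests, Paindaveine, Peralvo Maroto and Verdebout. Wang, Yang and Han (2026) test eigenvectors in high-dimensional elliptical models.

For eigenvalues, Beran and Srivastava (1985) and Hall et al. (2009) adapt the bootstrap to known or estimated multiplicities. Dümbgen (1998) gives simultaneous confidence bounds for scale-invariant functionals, which do not aim at efficiency for a single one. Perry et al. (2024) treat a data-dependent proportion of explained variance in a Gaussian model. Xu, Wen and Feng (2026) compare well-separated spikes in two elliptical samples. We know of no earlier test of $\mathcal H_0^\Lambda$ that is both valid uniformly over elliptical distributions and efficient, nor of a sharp power bound near ties.

To describe our results, let $\mathcal J$ be the radial Fisher information for scale (Section 2.1) and put $N=n\mathcal J/(2k(k+2))$. In the Gaussian case $N=n/2$. For a sequence $\Sigma_n$ with eigenvalues $\lambda_j$, let

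$$\delta_n=\sqrt N\,\frac{\psi(\Sigma_n)}{s(\Sigma_n)},\qquad v_n=\frac1{2Ns^2(\Sigma_n)}\sum_{i\le q<j}\frac{\lambda_i^2\lambda_j^2}{(\lambda_i-\lambda_j)^2}\in(0,\infty].\tag{1.1}$$

Suppose that $\delta_n\to\delta\in(0,\infty)$ and $v_n\to v$. Then $v=0$ exactly when $\sqrt n(\lambda_q-\lambda_{q+1})/\operatorname{tr}\Sigma_n\to\infty$. We construct a single test with the following properties, the last three holding at every regular radial density.

(a) Its level is at most $\alpha$ for every $n$, over the whole of $\mathcal H_0^\Lambda$ and all radial distributions.

(b) If $v=0$, its power tends to $\Phi(\delta-z_\alpha)$. This is the best possible value, even if the radial density is known. Other eigenvalues may coincide, and $\Sigma_n$ may approach singularity.

(c) If $v>0$, its limiting power is
$$\Phi\Big(\frac{\delta}{\sqrt{1+v}}-z_\alpha\Big)+o(v)\qquad\text{as }v\downarrow0 .$$
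Up to $o(v)$, no valid test has a larger power for all orientations of the eigenvectors.

(d) For every $v\in[0,\infty]$, exact ties included, its limiting power is at least $\Phi(\delta-C)$, where $C$ depends only on $(k,q,p,\alpha)$.

The dimension is fixed throughout. For large $v$ we obtain the root-$n$ rate in (d), but we do not claim the best constant.

### 1.2. Local asymptotics near multiple eigenvalues

The null hypothesis is a convex cone. Its boundary has edges where $\lambda_q=\lambda_{q+1}$, and such points exist whenever $q\ge2$: take trace one and $\lambda_2=\dots=\lambda_k=p/(k-q)$. Within distance $O(n^{-1/2})$ of an edge, the local experiment is still a Gaussian shift, but the null hypothesis remains curved in the limit. The number $v$ measures this curvature.

That curvature causes bias and a loss of information is a classical theme; see Efron (1975, 1985) and Efron and Tibshirani (1998). For Gaussian eigenvalues at a fixed simple spectrum, related terms appear in Lawley (1956) and Sheena (2012). Hirano and Porter (2012) describe the obstructions at nondifferentiable points. The difficulty here is to correct for curvature without losing validity at the edges, where the expansions break down.

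We invert conditional sign tests over a preliminary confidence set, following Berger and Boos (1994); see also Dufour (2006). The confidence set uses the embedding of Kent and Tyler (1991). The scores are estimated, as in Hájek (1962) and Bickel (1982), by the integration-by-parts method of Cox (1985).

Two further steps give the sharp result (c). First, we add to a bootstrap bias-corrected statistic a penalty that decreases with the standardized gap. The penalty is large enough to eliminate candidate parameters near an edge when the data are far from it, and small enough to cost only $o(v)$. Second, the matching bound comes from an averaging of Hunt–Stein type over rotations of the nearly tied eigenvectors.

### 1.3. Outline of the paper

Section 2 gives the model and the scores. Section 3 studies the local geometry of the null hypothesis, and Section 4 states the power bounds. The tests are constructed in Section 5 and compared with those of HPV in Section 6. Proofs are in the Appendix.

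### 1.4. Notation

We write $\langle A,B\rangle=\operatorname{tr}(A'B)$ and $|A|^2=\langle A,A\rangle$. The space of symmetric traceless $k\times k$ matrices is $\mathcal E$, and $\xi$ is a standard Gaussian element of $\mathcal E$. The standard Gaussian density on any Euclidean space is denoted by $\mathsf n$.

Fix $\alpha\in(0,1/2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\kappa^2=k(k+2)/2$. The positive constants $c,C$ depend only on $(k,q,p,\alpha)$ and may change from line to line.

## 2. Main assumptions

### 2.1. Elliptical distributions

Under $\mathrm P_{\theta,\Sigma,G}$, we observe $X_i=\theta+d_i\Sigma^{1/2}U_i$. The $U_i$ are uniform on the unit sphere, the $d_i$ have distribution $G$ on $(0,\infty)$, and all these variables are independent. We fix the scale by

$$\mathrm E\,(1+d_1^2)^{-1}=(k+1)^{-1}.\tag{2.1}$$

Every $G$ has a unique rescaling that satisfies (2.1), so this is no restriction. The matrix $\kappa(U_1U_1'-I/k)$ has mean zero and identity covariance on $\mathcal E$.

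We call $G$ *regular* if its density is proportional to $r^{k-1}g(r)$, where $g$ is absolutely continuous, a.e. positive, and $\mathrm E[(1+d_1^2)(g'/g)^2(d_1)]<\infty$. This is the finite-information condition of HPV. We then put $K_G(r)=-rg'(r)/g(r)$ and $\mathcal J=\mathrm EK_G^2(d_1)$. Regularity is used only for statements about power.

### 2.2. Score functions

Let $L=2+\lfloor\log n\rfloor$, $w_l(r)=r^2/(1+r^2)^l$ and $w=(w_1,\dots,w_L)'$. Define $\mathcal Df(r)=kf(r)+r\,\frac{df}{dr}(r)$. Given positive numbers $d_1,\dots,d_n$, set

$$\hat M=\frac1n\sum_iw(d_i)w(d_i)'+\frac1LI,\qquad \hat b=\frac1n\sum_i\mathcal Dw(d_i),\qquad\hat a=\hat M^{-1}\hat b,$$

$$\hat K=\hat a'w,\qquad\hat J=\hat a'\hat b,\qquad\hat N=n\hat J/(4\kappa^2).\tag{2.2}$$

These quantities depend only on the order statistic of the $d_i$. Since $\mathcal Dw_1>0$, we have $\hat b\ne0$ and hence $\hat J>0$. Moreover,

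$$\frac1n\sum_i\hat K^2(d_i)=\hat J-|\hat a|^2/L\le\hat J.\tag{2.3}$$

## 3. Local asymptotic normality and curved null hypotheses

### 3.1. Local asymptotic normality

We use the following case of the ULAN theorem of Hallin and Paindaveine (2006). Let $G$ be regular, and let $h_n$ be symmetric matrices converging to $h\in\mathcal E$. Under $\mathrm P_{0,I,G}$,

$$\log\frac{d\mathrm P_{0,I+h_n/\sqrt N,G}}{d\mathrm P_{0,I,G}}=\langle h,\Delta_n\rangle-\tfrac12|h|^2+o_{\mathrm P}(1),\tag{3.1}$$

where

$$\Delta_n=\frac{\kappa}{\sqrt{n\mathcal J}}\sum_iK_G(d_i)(U_iU_i'-I/k)$$

converges in law to $\xi$. By an affine change of the data, (3.1) also holds at any sequence $(\theta_n,\Sigma_n)$, for the perturbations

$$\Sigma_n(h_n)=\Sigma_n^{1/2}(I+h_n/\sqrt N)\Sigma_n^{1/2}.$$

### 3.2. The local null hypothesis

In this subsection $N>0$ is arbitrary, and $\Omega=\Sigma/s(\Sigma)$ has eigenvalues $\omega_1\ge\dots\ge\omega_k$. With the pair $(\Omega,N)$ we associate

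$$\delta=\sqrt N\psi(\Omega),\qquad\gamma_{ij}=\sqrt N(\omega_i-\omega_j),\qquad\gamma=\gamma_{q,q+1},\qquad v=\frac12\sum_{i\le q<j}\frac{\omega_i^2\omega_j^2}{\gamma_{ij}^2},$$

in agreement with (1.1). We have $|\Omega|\le C$ and $(k-q)\omega_{q+1}\ge p\operatorname{tr}\Omega-\psi(\Omega)\ge p-\psi(\Omega)$. Therefore

$$v\le C\gamma^{-2}\ \text{ always},\qquad v\ge c\gamma^{-2}\ \text{ if }\psi(\Omega)\le p/2.\tag{3.2}$$

For symmetric $h$, define the local constraint function and its bias-corrected version by

$$\Psi(h)=\psi\big(\sqrt N\Omega+\Omega^{1/2}h\Omega^{1/2}\big),\qquad T(h)=2\Psi(h)-\mathrm E\Psi(h+\xi).$$

We work in an ordered eigenbasis of $\Omega$. The *cross entries* of $h$ are the $h_{ij}$ with $i\le q<j$. Let $u$ be the projection of $\operatorname{diag}(p_j\omega_j)$ on $\mathcal E$, and put

$$Q(h)=\sum_{i\le q<j}\omega_i\omega_jh_{ij}^2/\gamma_{ij}.$$

Then $|u|^2=1-\psi^2(\Omega)/k$ and $\operatorname{Var}Q(\xi)=v$.

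**Lemma 3.1.** (i) *The functions $\Psi$ and $T$ are $C$-Lipschitz, and $|T-\Psi|\le C$. For $h\in\mathcal E$ we have $\Psi(h)\ge\delta+\langle u,h\rangle$, with equality if $h$ is diagonal and $|h|\le c\gamma$.*

(ii) *If $\gamma>0$, then for all $h\in\mathcal E$,*
$$\big|\Psi(h)-\delta-\langle u,h\rangle-Q(h)-\langle\Theta(h),h\rangle\big|\le C|h|^4/\gamma^3 .$$
*Here $\Theta(h)\in\mathcal E$ has zero cross entries, is a homogeneous quadratic function of the cross entries of $h$, and satisfies $|\Theta(h)|\le C|h|^2/\gamma^2$.*

**Lemma 3.2.** *If $\gamma\ge1$ and $|\psi(\Omega)|\le1$, then*
$$\sup_x\Big|\mathrm P[T(\xi)\le x]-\Phi\Big(\frac{x-\delta}{\sqrt{1+v}}\Big)\Big|\le C\big(\gamma^{-5/2}+\psi^2(\Omega)\big).$$

Lemma 3.1(i) shows why ties matter. At a boundary point with $\lambda_q=\lambda_{q+1}$, exchanging the two tied eigenvectors gives two distinct unit vectors $u$ and $\tilde u$. Anderson's test rejects when $\sqrt{n/2}\,\psi(S)/s(S)>z_\alpha$, where $S$ is the sample covariance matrix. For Gaussian data, its limiting rejection probability at that point is thus at least

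$$\mathrm P[\max(\langle u,\xi\rangle,\langle\tilde u,\xi\rangle)>z_\alpha]>\alpha .$$

## 4. Parametric power bounds

Fix a regular $G$ and a sequence $(\theta_n,\Sigma_n)$. We call tests $\varphi_n$ *locally valid* if $\limsup\mathrm E_{\theta_n,\Sigma_n^0,G}\,\varphi_n\le\alpha$ whenever

$$\psi(\Sigma_n^0)=0\qquad\text{and}\qquad\Sigma_n^{-1/2}\Sigma_n^0\Sigma_n^{-1/2}=I+O(n^{-1/2}),$$

along the full sequence or along a subsequence. Such tests may use the knowledge of $G$ and $\theta_n$. Level-$\alpha$ tests are locally valid.

**Proposition 4.1.** *Suppose that $\delta_n\to\delta\in(0,\infty)$ and $v_n\to v<\infty$, and let $\varphi_n$ be locally valid.*

(i) *If $v=0$, then $\limsup\mathrm E_{\theta_n,\Sigma_n,G}\,\varphi_n\le\Phi(\delta-z_\alpha)$.*

(ii) *If $v>0$, then, with $O$ ranging over the orthogonal matrices,*
$$\limsup_n\ \inf_O\ \mathrm E_{\theta_n,O\Sigma_nO',G}\,\varphi_n\le\Phi\Big(\frac\delta{\sqrt{1+v}}-z_\alpha\Big)+r(v).$$
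*The function $r$ depends only on $(k,q,p,\alpha,\delta)$, and $r(v)=o(v)$ as $v\downarrow0$.*

For orthogonally invariant tests, (ii) bounds the power at $\Sigma_n$ itself.

## 5. Rank-based tests for principal components

### 5.1. Rank-based statistics and their asymptotic representation

A *candidate* is a value $\vartheta=(\theta,\Sigma)$ with $\Sigma$ positive definite and $\theta\notin\{X_1,\dots,X_n\}$. It determines residuals $\varepsilon_i(\vartheta)=\Sigma^{-1/2}(X_i-\theta)$, their lengths $d_i(\vartheta)$ and their signs $U_i(\vartheta)$. Compute (2.2) from these lengths, and put

$$Z_\vartheta=\frac{\kappa}{\sqrt{n\hat J}}\sum_i\hat K(d_i(\vartheta))\big(U_i(\vartheta)U_i(\vartheta)'-I/k\big).$$

This is a signed-rank covariance matrix in which rank $j$ receives the score $\hat K(d_{(j)})$. Let $Z_\vartheta^\circ$ be the same matrix with the signs replaced by fresh independent uniform vectors. Its conditional law $\mathrm P^\circ$ given the data is known.

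A subscript $\vartheta$ on an object of Section 3.2 means that it is computed from the pair $(\Omega,\hat N)$ of the candidate. We also set

$$Y_\vartheta=\sqrt{\hat N}\,\Omega+\Omega^{1/2}Z_\vartheta\Omega^{1/2}.$$

For $z\in\mathbb R^k$ let $\bar z=(1,z')'$, and for $y\neq0$ let $\Pi(y)=yy'/|y|^2$. The preliminary confidence set is

$$\mathcal C_n=\Big\{\vartheta:\ \Big|\frac1{\sqrt n}\sum_i\Big(\Pi(\bar\varepsilon_i(\vartheta))-\frac{I_{k+1}}{k+1}\Big)\Big|^2\le\frac L\alpha\Big\}.$$

**Lemma 5.1.** *Let $G$ be regular, and let the true parameter $\vartheta_*=(\theta_n,\Sigma_n)$ be arbitrary. A star marks quantities computed at $\vartheta_*$. Then $Z_*=\Delta_n+o_{\mathrm P}(1)$. Moreover, uniformly in $\vartheta\in\mathcal C_n\cup\{\vartheta_*\}$:*

(i) *$\hat N/N=1+o_{\mathrm P}(1)$ and $\Omega=\Omega_*+o_{\mathrm P}(1)$;*

(ii) *$Y_\vartheta=\rho_\vartheta Y_*+o_{\mathrm P}(1)$, for scalars $\rho_\vartheta=1+o_{\mathrm P}(1)$;*

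(iii) *the Prokhorov distance between the conditional law of $Z_\vartheta^\circ$ and the law of $\xi$ is $o_{\mathrm P}(1)$.*

### 5.2. Optimal rank-based tests for eigenvalues

Define the penalized statistic and its conditional critical value by

$$S_\vartheta(h)=T_\vartheta(h)+\frac{|h|}{(1+\gamma_\vartheta)^{5/2}},\qquad\tau_\vartheta=\min\big\{x:\ \mathrm P^\circ[S_\vartheta(Z^\circ_\vartheta)>x]\le\alpha(1-1/L)\big\}.$$

The test $\phi_n^\Lambda$ rejects if and only if

$$S_\vartheta(Z_\vartheta)>\tau_\vartheta\quad\text{for all }\vartheta\in\mathcal C_n\cap\mathcal H_0^\Lambda .\tag{5.1}$$

In particular, it rejects if that set is empty. Its acceptance region is the projection of a Borel set, hence universally measurable. The test is invariant under translations, orthogonal transformations and changes of scale.

**Proposition 5.1.** (i) *For every $n$, $\theta$, $G$ and every $\Sigma$ in $\mathcal H_0^\Lambda$, we have $\mathrm E_{\theta,\Sigma,G}\,\phi_n^\Lambda\le\alpha$.*

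(ii) *Let $G$ be regular, and let $(\theta_n,\Sigma_n)$ be any sequence with $\delta_n\to\delta\in[0,\infty]$. Then*
$$\liminf\mathrm E_{\theta_n,\Sigma_n,G}\,\phi_n^\Lambda\ge\Phi(\delta-C).\tag{5.2}$$
*If moreover $\delta<\infty$ and $v_n\to v<\infty$, then*
$$\liminf\mathrm E_{\theta_n,\Sigma_n,G}\,\phi_n^\Lambda\ge\Phi\Big(\frac\delta{\sqrt{1+v}}-z_\alpha\Big)-Cv^{9/8}.\tag{5.3}$$

(iii) *At every regular $G$, the test is locally asymptotically most powerful along all sequences with $\delta\in(0,\infty)$ and $v=0$. For $v>0$, it attains the bound of Proposition 4.1(ii) up to $o(v)$ as $v\downarrow0$.*

### 5.3. Optimal rank-based tests for eigenvectors

Let $\mathcal H_0^\beta$ state that a given unit vector $\beta$ is an eigenvector of $\Sigma$ for its largest eigenvalue. Define $\phi_n^\beta$ as in (5.1), with $\mathcal H_0^\beta$ in place of $\mathcal H_0^\Lambda$, and with

$$S^\beta(h)=2|(I-\beta\beta')h\beta|^2$$

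in place of $S_\vartheta(h)$, in the critical value as well.

The statistic $S^\beta(\Delta_n)$ is the parametric statistic (4.2) of HPV at the actual radial density. They show that rejecting when it exceeds $\chi^2_{k-1,1-\alpha}$ is locally asymptotically most stringent at simple spectra.

**Proposition 5.2.** (i) *The test $\phi_n^\beta$ has level $\alpha$ over $\mathcal H_0^\beta$, for every $n$ and $G$.*

(ii) *At every fixed null parameter and every regular $G$, and hence under contiguous alternatives, it agrees with that parametric test with probability tending to one.*

## 6. Asymptotic relative efficiencies

At a simple spectrum, the HPV eigenvalue test with scores $K$ has local power $\Phi(\varrho\delta-z_\alpha)$, where

$$\varrho=\frac{\mathrm E[K(G(d_1))K_G(d_1)]}{\big(\mathcal J\int_0^1K^2\big)^{1/2}}$$

and $G$ also denotes the distribution function. This follows from their Proposition 6.1 and formula (6.5). (The shift displayed in their Proposition 6.3(i) has a superfluous factor 4 under the root.)

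For $\varrho>0$, the asymptotic relative efficiency of $\phi_n^\Lambda$ with respect to that test is therefore $\varrho^{-2}$. By the Cauchy–Schwarz inequality it is at least one, with equality only if the scores match the density. The same ratio holds for eigenvectors. Thus exact validity costs no local power at separated eigenvalues. Near ties, Propositions 4.1 and 5.1 show that the attainable efficiency is $(1+v)^{-1}+o(v)$.

The tests require an optimization over $\mathcal C_n$. We do not study their numerical implementation or their finite-sample power.

## Appendix

**Proof of Lemma 3.1.** (i) By Ky Fan's principle,
$$\psi(A)=\max_P\,\langle P-(1-p)I,A\rangle,$$
where $P$ ranges over the orthogonal projectors of rank $q$. This gives the Lipschitz bounds, and then $|T-\Psi|\le C\,\mathrm E|\xi|$. Choosing the projector on the first $q$ coordinates gives the inequality. That choice is optimal if $h$ is diagonal and $|h|\le c\gamma$.

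(ii) We use the resolvent method (Kato, 1966). Put $M=\sqrt N\Omega$ and $A=\Omega^{1/2}h\Omega^{1/2}$. Let $m_0$ be the midpoint of the $q$th and $(q+1)$th eigenvalues of $M$, and let $R_y=(M-(m_0+\mathrm iy)I)^{-1}$. In operator norm, $\|R_y\|\le(\gamma^2/4+y^2)^{-1/2}$.

Suppose first that $|A|\le\gamma/4$. For $t\in[0,1]$, let $P(t)$ be the projector on the $q$ leading eigenvectors of $M+tA$. The principal value of $\int(a-\mathrm iy)^{-1}dy$ is $\pi\operatorname{sign}(a)$, so the Neumann series gives
$$P(t)=P(0)+\sum_{l\ge1}\frac{(-t)^l}{2\pi}\int R_y(AR_y)^l\,dy .$$
The $l$th term has operator norm at most $(2|A|/\gamma)^l$. Now integrate
$$\frac d{dt}\psi(M+tA)=\langle P(t)-(1-p)I,A\rangle .$$
This yields $\Psi(h)=\delta+\sum_{l\ge1}\Psi_l(h)$, where $\Psi_l$ is a homogeneous polynomial of degree $l$ and $|\Psi_l(h)|\le C|A|(2|A|/\gamma)^{l-1}$. We have $\Psi_1(h)=\langle u,h\rangle$, and evaluating the integral for $l=1$ gives $\Psi_2=Q$. The terms with $l\ge4$ sum to at most $C|h|^4/\gamma^3$ in absolute value.

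If $|A|>\gamma/4$, the same remainder bound follows from the Lipschitz property and the bounds on $\Psi_1,\Psi_2,\Psi_3$.

Finally, $\Psi$ is invariant under conjugation by $\operatorname{diag}(I_q,-I_{k-q})$, so $\Psi_3$ is even in the vector of cross entries. It vanishes when they are zero, because $\Psi$ is then affine near the origin. Hence each monomial of $\Psi_3$ contains exactly two cross entries, which gives the form $\langle\Theta(h),h\rangle$. The bound on $\Theta$ follows from that on $\Psi_3$. ∎

**Proof of Lemma 3.2.** Put $\bar Q=Q(\xi)-\mathrm EQ(\xi)$ and $\bar\Theta=\Theta(\xi)-\mathrm E\Theta(\xi)$. The cross entries of $\xi$ are independent of its diagonal blocks. Inserting Lemma 3.1(ii) in both terms of $T$ therefore gives
$$|T(\xi)-\delta-\tilde T|\le C(1+|\xi|^4)/\gamma^3,\qquad\tilde T=\bar Q+\langle u+\bar\Theta,\xi\rangle.\tag{A.1}$$

Given the cross entries, $\tilde T$ is normal with mean $\bar Q$ and variance $|u+\bar\Theta|^2$. Thus $\mathrm P[\tilde T\le x]=\mathrm Ef(\bar Q,\bar\Theta)$, where $f(m,y)=\Phi((x-m)/|u+y|)$.

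Since $|u|^2\ge1/2$, the derivatives of $f$ up to order three are bounded on $\{|y|\le1/2\}$, uniformly in $x$ and $m$. As $f$ is also bounded, its second-order Taylor expansion at the origin has remainder at most $C(|m|^3+|y|^3)$ everywhere. The variables $\bar Q$ and $\bar\Theta$ are centered, and their $L^3$ norms are at most $C/\gamma$ and $C/\gamma^2$. Hence
$$\big|\mathrm P[\tilde T\le x]-f(0,0)-\tfrac v2\,\partial_m^2f(0,0)\big|\le C\gamma^{-3}.$$

The same expansion, with $y=0$ and $m\sim\mathcal N(0,v)$, applies to $\Phi(x/\sqrt{|u|^2+v})$. Replacing $|u|^2$ by one changes this last quantity by at most $C\psi^2(\Omega)$. To conclude, note that the error in (A.1) is at most $C\gamma^{-5/2}$ on $\{|\xi|\le\gamma^{1/8}\}$, and that the complement has probability at most $C\gamma^{-3}$. ∎

**Proof of Proposition 4.1.** *Step 1: the limit problem.* After transforming the data, we may assume that $\theta_n=0$ and that $\Sigma_n=\Omega_n$ is diagonal with ordered entries. Let $\pi^*$ be the upper limit to be bounded, and pass to a subsequence that attains it.

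Along a further subsequence, $\Omega_n$ and $u_n$ converge, the standardized gaps converge in $[-\infty,\infty]$, and the functions $\Psi_n$ converge locally uniformly, by the Arzelà–Ascoli theorem. Denote the limits by $\Omega,u,\gamma_{ij},\Psi$, and define $\gamma$ and $Q$ from them. Then $|u|=1$ and $\operatorname{Var}Q(\xi)=v$. By (3.2) and Lemma 3.1,
$$c\gamma^{-2}\le v\le C\gamma^{-2},\qquad|\Psi(h)-\delta-\langle u,h\rangle-Q(h)|\le C\Big(\frac{|h|^3}{\gamma^2}+\frac{|h|^4}{\gamma^3}\Big).\tag{A.2}$$

We may also assume that $(\varphi_n,\Delta_n)$ converges in law, to $(\varphi_\infty,\xi)$ say. Put $\varphi(\xi)=\mathrm E[\varphi_\infty\mid\xi]$. By (3.1) and Le Cam's third lemma, the power at $\Sigma_n(h_n)$ tends to $\pi(h)=\mathrm E\varphi(h+\xi)$ whenever $h_n\to h\in\mathcal E$.

It suffices to treat small $v$, so we assume that $\gamma$ is large compared with $\delta$. By Lemma 3.1(i), the matrices $\Sigma_n(-\delta_nu_n/|u_n|^2)$ then satisfy $\psi=0$ for large $n$. Hence $\pi(-\delta u)\le\alpha$. The Neyman–Pearson lemma gives $\pi(0)\le\Phi(\delta-z_\alpha)$, which proves (i).

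*Step 2: rotations.* Now let $v>0$, so that $\gamma<\infty$. Put $\mathcal B=\{j:|\gamma_{jq}|<\infty\}$. Let $D$ be diagonal, with $D_{jj}=\gamma_{jq}/\omega_q$ for $j\in\mathcal B$ and $D_{jj}=0$ otherwise. The orthogonal matrices $O$ that act only on the coordinates in $\mathcal B$ act on $\mathcal E$ by the affine isometries
$$O\cdot h=O(D+h)O'-D .$$

On these coordinates, $\Omega_n$ is proportional to $I+(D+o(1))/\sqrt N$. Therefore $O\Sigma_n(h)O'=\Sigma_n(h_n)$ with $h_n\to O\cdot h$, locally uniformly in $h$. Since $\psi$ is orthogonally invariant, we obtain
$$\Psi(O\cdot h)=\Psi(h),\qquad\pi(O\cdot0)\ge\pi^*,\qquad\pi(O\cdot(-\delta u))\le\alpha .\tag{A.3}$$

Put $x_0=z_\alpha-\delta$, $\mu=e^{\delta x_0+\delta^2/2}$ and $e(y)=1-\exp\{-\delta(\langle u,y\rangle-x_0)\}$. We have $\pi(O\cdot h)=\mathrm E\varphi(O\cdot(h+\xi))$. So (A.3) and a Gaussian change of measure give
$$\pi^*-\mu\alpha\le\mathrm E[\varphi(O\cdot\xi)e(\xi)],\qquad\Phi(\delta-z_\alpha)-\mu\alpha=\mathrm E[e(\xi)_+].$$

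Let $\ell(x,\varphi)=x_+(1-\varphi)+x_-\varphi$. This function is nonnegative, and it is positively homogeneous and 1-Lipschitz in $x$. Subtract the two relations, change variables, and replace $O$ by $O'$. For every $O$ as above, this yields
$$\Phi(\delta-z_\alpha)-\pi^*\ge\int_{\mathcal E}\ell\big(e(O\cdot y),\varphi(y)\big)\,\mathsf n(O\cdot y)\,dy.\tag{A.4}$$

*Step 3: averaging.* Let $\mathcal E_1\subset\mathcal E$ consist of the matrices supported on the positions $(i,j)$ and $(j,i)$ with $i\le q<j$ and $i,j\in\mathcal B$. Then $u\perp\mathcal E_1$, and $Q(y)$ depends only on the projection of $y$ on $\mathcal E_1$.

Fix $m\ge1$. In this step, error terms are uniform over the bounded ranges indicated, with constants that depend only on $(m,k,q,p,\alpha,\delta)$.

Let $a\in\mathcal E_1$. For a pair $(i,j)$ as above, $D_{ii}-D_{jj}\ge c\gamma$. The suitably oriented rotation of the $(i,j)$ plane by the angle $a_{ij}/(D_{ii}-D_{jj})$ adds $a_{ij}$ to the $(i,j)$ and $(j,i)$ entries of $D$, up to $O(1/\gamma)$. It changes a bounded matrix by $O(1/\gamma)$. Composing these rotations over all pairs gives a matrix $O_a$ such that, for bounded $y$ and $a$,
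$$O_a\cdot y=y+a+O(1/\gamma).$$

Write
$$y=(x_0-Q(\eta)+t/\gamma)u+\eta+\zeta,$$
with $t\in\mathbb R$, $\eta\in\mathcal E_1$ and $\zeta$ orthogonal to $u$ and $\mathcal E_1$. Then $dy=\gamma^{-1}dt\,d\eta\,d\zeta$. Put $b=\eta+a$. Applying (A.2) to both sides of $\Psi(O_a\cdot y)=\Psi(y)$ gives
$$\langle u,O_a\cdot y\rangle-x_0=t/\gamma-Q(b)+O(\gamma^{-2}).$$
Consequently,
$$\gamma\, e(O_a\cdot y)=\delta\,(t-\gamma Q(b))+O(1/\gamma),\qquad\mathsf n(O_a\cdot y)=\mathsf n(x_0)\mathsf n(b)\mathsf n(\zeta)+O(1/\gamma).$$

Average (A.4) over $O=O_a$, with $a$ uniform on $\{|a|\le m^2+m\}$. The integrand is nonnegative, so we may keep only the region where $|t|,|\zeta|,|b|\le m$ and $|\eta|\le m^2$. Since $\varphi(y)\in[0,1]$ does not depend on $b$, integrating first in $b$ gives
$$\gamma^2\big(\Phi(\delta-z_\alpha)-\pi^*\big)\ge\delta\,\mathsf n(x_0)\,\nu_m\int_{-m}^m\min_\pm\mathrm E\big[(t-\gamma Q(b))_\pm1_{|b|\le m}\big]\,dt-O(1/\gamma).$$
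Here $b$ and $\zeta$ are now standard Gaussian, and $\nu_m=(m/(m+1))^{\dim\mathcal E_1}\,\mathrm P[|\zeta|\le m]$ tends to one.

We have $0\le\gamma Q(b)\le C|b|^2$. So, as $m\to\infty$, the integral converges to its untruncated version, uniformly over all limit problems. For any square-integrable $X$, splitting the integral at $t=\mathrm EX$ shows that
$$\int_{\mathbb R}\min_\pm\mathrm E(t-X)_\pm\,dt=\tfrac12\operatorname{Var}X .$$
The untruncated integral thus equals $\gamma^2v/2$. Taking first $m$ and then $\gamma$ large, and using (A.2), we get
$$\pi^*\le\Phi(\delta-z_\alpha)-\tfrac12\delta\,\mathsf n(\delta-z_\alpha)\,v+o(v).$$
A Taylor expansion of $\Phi(\delta/\sqrt{1+v}-z_\alpha)$ completes the proof. ∎

**Proof of Lemma 5.1.** Write $\varepsilon_i=d_iU_i$ for the true residuals. For a candidate, put
$$t=\Sigma_n^{-1/2}(\theta-\theta_n),\qquad I+H=\Sigma_n^{-1/2}\Sigma\,\Sigma_n^{-1/2}.$$
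Then $\Sigma^{1/2}=\Sigma_n^{1/2}(I+H)^{1/2}O$ for an orthogonal $O$. Hence $\varepsilon_i(\vartheta)=O'\tilde\varepsilon_i$, where $\tilde\varepsilon_i=(I+H)^{-1/2}(\varepsilon_i-t)$. We write $\tilde O(r_n)$ for a term that is $O_{\mathrm P}(L^mr_n)$ for some fixed $m$, uniformly over $\mathcal C_n\cup\{\vartheta_*\}$.

*Step 1: localization.* We have $(1,\tilde\varepsilon_i')'=W\bar\varepsilon_i$ for an invertible matrix $W$ with
$$(W'W)^{-1}=\begin{pmatrix}1&t'\\t&I+H+tt'\end{pmatrix}.\tag{A.5}$$
Write $(W'W)^{1/2}=\sigma e^{rB}$, with $\sigma>0$, $r\ge0$, and $B$ symmetric, traceless and of norm one. Set
$$f_B(x)=\frac1n\sum_i\langle B,\Pi_i(x)\rangle,\qquad\Pi_i(x)=\Pi(e^{xB}\bar\varepsilon_i).$$
Membership in $\mathcal C_n$ implies $f_B(r)\le(L/(n\alpha))^{1/2}$. By (2.1) and symmetry,
$$\mathrm E\,\Pi(\bar\varepsilon_1)=I_{k+1}/(k+1),\tag{A.6}$$
so $\sup_B|f_B(0)|=O_{\mathrm P}(n^{-1/2})$. Also,
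$$f_B'(x)=\frac2n\sum_i\big(\langle B^2,\Pi_i(x)\rangle-\langle B,\Pi_i(x)\rangle^2\big)\ge0,\qquad|f_B''|\le C .$$

The quadratic form $B\mapsto f_B'(0)$ converges in probability to its mean. That mean is positive definite, because $\varepsilon_1$ has a density and so $\bar\varepsilon_1$ is almost surely not an eigenvector of $B$. Hence there is $c_G>0$ such that, with probability tending to one,
$$f_B(x)\ge f_B(0)+c_G\min(x,c_G)\quad\text{for all }B\text{ and }x\ge0 .$$
It follows that $r=\tilde O(n^{-1/2})$. The corner entry of (A.5) gives $\sigma=1+\tilde O(n^{-1/2})$, and then $|t|+|H|=\tilde O(n^{-1/2})$.

*Step 2: the scores.* Let $M_n$ and $b_n$ be the expectations of $\hat M$ and $\hat b$ at the true parameter. Put $a_n=M_n^{-1}b_n$ and $J_n=a_n'b_n$.

The function $r^kg(r)w_l(r)$ has the integrable derivative $r^{k-1}g\,(\mathcal Dw_l-K_Gw_l)$. It therefore has limits at $0$ and $\infty$, and they vanish because $\int r^{k-1}g<\infty$. Thus $b_n=\mathrm E[K_Gw]$, and
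$$\mathcal J-J_n=\min_a\big\{\mathrm E(K_G-a'w)^2+|a|^2/L\big\},$$
with the minimum attained at $a_n$.

In the variable $x=(1+r^2)^{-1}$ we have $w_l=(1-x)x^{l-1}$. By the Weierstrass theorem, these functions span a dense subspace of $L^2(G)$. The minimum thus tends to zero, so
$$J_n\to\mathcal J,\qquad a_n'w\to K_G\ \text{ in }L^2(G),\qquad|a_n|^2/L\to0.\tag{A.7}$$

*Step 3: linearization.* Put $F_l(z)=(zz'-|z|^2I/k)/(1+|z|^2)^l$. For $l,l'\le L$, let $f(z)$ be an entry of $F_l(z)$, or $(w_lw_{l'})(|z|)$, or $\mathcal Dw_l(|z|)$. Each such $f$ is a sum of boundedly many monomials in the entries of $\Pi(\bar z)$, with degrees and coefficients $O(L)$.

The map $(A,y)\mapsto\Pi(\overline{z+Az+y})$ has bounded first and second derivatives near zero, uniformly in $z$. Those of $f(z+Az+y)$ are therefore $O(L^3)$. Apply Taylor's formula, and then Chebyshev's inequality to the $O(L^2)$ empirical means of these functions and of their gradients. We obtain, simultaneously for all $f$,
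$$\frac1n\sum_if(\varepsilon_i)=\mathrm Ef(\varepsilon_1)+\tilde O(n^{-1/2}),\qquad\frac1n\sum_i\big(f(\tilde\varepsilon_i)-f(\varepsilon_i)\big)=\dot f(-H/2,-t)+\tilde O(n^{-1}),\tag{A.8}$$
where $\dot f$ is the differential at zero of $(A,y)\mapsto\mathrm Ef(\varepsilon_1+A\varepsilon_1+y)$.

Both $\hat M^{-1}$ and $M_n^{-1}$ have operator norm at most $L$. Hence $\hat a=a_n+\tilde O(n^{-1/2})$ and $\hat J=J_n+\tilde O(n^{-1/2})$. Step 1 also gives $s(\Sigma)/s(\Sigma_n)=1+\tilde O(n^{-1/2})$. This proves (i).

By (2.3) and (A.7), the conditional covariance of $Z^\circ_\vartheta$ tends to the identity, and its summands are $\tilde O(n^{-1/2})$. Lindeberg's theorem applies to every deterministic sequence of weights with these two properties. This proves (iii), uniformity included.

It remains to compute $\dot F_l$. It does not depend on $y$, because $F_l$ is even. For symmetric $A$ and $z=dU$, the derivative of $F_l$ in the direction $Az$ is
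$$d\,\frac{dw_l}{dr}(d)\,(U'AU)(UU'-I/k)+w_l(d)\big(AUU'+UU'A-2(U'AU)UU'\big).$$
Let $A_0$ be the traceless part of $A$. We have $\mathrm E[(U'AU)(UU'-I/k)]=A_0/\kappa^2$, and the second bracket has mean $kA_0/\kappa^2$. Thus $\dot F_l(A,y)=b_{nl}A_0/\kappa^2$.

Put $\tilde Z=OZ_\vartheta O'=\kappa(n\hat J)^{-1/2}\sum_l\hat a_l\sum_iF_l(\tilde\varepsilon_i)$. Since $\mathrm EF_l(\varepsilon_1)=0$, (A.8) gives
$$Z_*=\frac\kappa{\sqrt{nJ_n}}\sum_i(a_n'w)(d_i)(U_iU_i'-I/k)+\tilde O(n^{-1/2}),\qquad\tilde Z=Z_*-\hat N_*^{1/2}H_0+\tilde O(n^{-1/2}).$$
The first relation and (A.7) show that $Z_*=\Delta_n+o_{\mathrm P}(1)$. The second gives
$$(I+H)^{1/2}\big(I+\hat N^{-1/2}\tilde Z\big)(I+H)^{1/2}=\Big(1+\frac{\operatorname{tr}H}k\Big)\big(I+\hat N_*^{-1/2}Z_*\big)+\tilde O(n^{-1}).$$
Multiply on both sides by $\Sigma_n^{1/2}$, and then by the scalar $\hat N^{1/2}/s(\Sigma)$. This proves (ii), with
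$$\rho_\vartheta=(1+\operatorname{tr}H/k)\,(\hat N/\hat N_*)^{1/2}\,s(\Sigma_n)/s(\Sigma).\qquad∎$$

**Proof of Proposition 5.1.** (i) The true parameter is almost surely a candidate. Since $|\Pi(y)-I_{k+1}/(k+1)|^2\le1$, (A.6) and Markov's inequality give $\mathrm P[\vartheta_*\notin\mathcal C_n]\le\alpha/L$. This holds for every $G$.

Given the true lengths $d_i$, the function $S_*$ and the number $\tau_*$ are fixed, and $Z_*$ has the law of $Z_*^\circ$. Hence $\mathrm P[S_*(Z_*)>\tau_*]\le\alpha(1-1/L)$. Under the null hypothesis, rejection implies one of these two events.

(ii) All $o_{\mathrm P}$ terms below are uniform over $\vartheta\in\mathcal C_n\cap\mathcal H_0^\Lambda$.

*Step 1: comparison of candidates.* By definition,
$$T_\vartheta(Z_\vartheta)=2\psi(Y_\vartheta)-\mathrm E_\xi\,\psi(Y_\vartheta+\Omega^{1/2}\xi\Omega^{1/2}).$$
The function $\psi$ is Lipschitz and positively homogeneous, and the matrix square root is uniformly continuous on bounded sets. Lemma 5.1 therefore gives
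$$T_\vartheta(Z_\vartheta)=\rho_\vartheta T_*(Z_*)+o_{\mathrm P}(1).\tag{A.9}$$
Next, $\hat N^{1/2}\Omega=Y_\vartheta-\Omega^{1/2}Z_\vartheta\Omega^{1/2}$. By Lemma 5.1(ii) and Weyl's inequality, with probability tending to one, all candidates in $\mathcal C_n$ satisfy
$$|\gamma_{\vartheta,ij}-\rho_\vartheta\gamma_{*,ij}|\le C(1+|Z_\vartheta|+|Z_*|).\tag{A.10}$$

*Step 2: proof of (5.2).* A null candidate has $\delta_\vartheta\le0$, so $S_\vartheta(h)\le C(1+|h|)$ by Lemma 3.1(i). By (2.3), $\mathrm E^\circ|Z_\vartheta^\circ|^2\le\dim\mathcal E$. Markov's inequality then gives $\tau_\vartheta\le C$.

On the other hand, Lemma 3.1(i) gives $T_*(Z_*)\ge\delta_*+\langle u_*,Z_*\rangle-C$. Here $\delta_*\to\delta$ in probability. The term $\langle u_*,Z_*\rangle$ is tight, and it is asymptotically standard normal if $\delta<\infty$. Since the penalty is nonnegative, (5.2) follows from (A.9).

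*Step 3: the critical values.* From now on $\delta<\infty$, so that $\psi(\Omega)=o_{\mathrm P}(1)$ and $T_*(Z_*)=O_{\mathrm P}(1)$.

Consider a null candidate with $\gamma_\vartheta\ge1$. The penalty evaluated at $\xi$ is at most $\gamma_\vartheta^{-9/4}$, outside an event of probability at most $C\gamma_\vartheta^{-3}$. Lemma 3.2 and $\delta_\vartheta\le0$ give, uniformly in $x$,
$$\mathrm P_\xi[S_\vartheta(\xi)>x]\le1-\Phi\Big(\frac{x-\gamma_\vartheta^{-9/4}}{\sqrt{1+v_\vartheta}}\Big)+C\gamma_\vartheta^{-5/2}+o_{\mathrm P}(1).$$
Because $S_\vartheta$ is $C$-Lipschitz, Lemma 5.1(iii) allows us to replace $\xi$ by $Z^\circ_\vartheta$. So there is a constant $\gamma_0$ such that
$$\tau_\vartheta\le z_\alpha\sqrt{1+v_\vartheta}+C\gamma_\vartheta^{-9/4}+o_{\mathrm P}(1)\qquad\text{if }\gamma_\vartheta\ge\gamma_0.\tag{A.11}$$
Together with $\tau_\vartheta\le C$ and (3.2), this shows that, whatever the gap,
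$$\tau_\vartheta\le z_\alpha+C(1+\gamma_\vartheta)^{-2}+o_{\mathrm P}(1).\tag{A.12}$$

*Step 4: the effect of the penalty.* Let $\gamma_\infty$ be the lower limit of the standardized gaps of the pairs $(\Omega_*,N)$. By (3.2), $\gamma_\infty^{-2}\le Cv$. By enlarging the constant in (5.3), we may assume that $v$ is small, so that $\gamma_\infty$ exceeds a large constant $\Gamma_0$. Fix a finite $\Gamma$ with $\Gamma_0\le\Gamma<\gamma_\infty$.

We work on the event where (A.10) holds, $\gamma_*\ge\Gamma$, $\rho_\vartheta\gamma_*\ge\Gamma$ for all candidates in $\mathcal C_n$, and $|Z_*|\le\Gamma^{1/2}$. Its probability is at least $1-C\Gamma^{-3}-o(1)$. We claim that, on this event,
$$\tau_\vartheta-\frac{|Z_\vartheta|}{(1+\gamma_\vartheta)^{5/2}}\le z_\alpha\sqrt{1+v}+C\Gamma^{-9/4}+o_{\mathrm P}(1).\tag{A.13}$$

Suppose first that $\gamma_\vartheta<\Gamma/2$. Then (A.10) forces $|Z_\vartheta|\ge c\Gamma$, so the penalty is at least $c\Gamma^{1/2}(1+\gamma_\vartheta)^{-2}$. If $\Gamma_0$ is large enough, this exceeds the second term of (A.12), and (A.13) follows.

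Suppose next that $\gamma_\vartheta\ge\Gamma/2$. By convexity, $x^{-2}\le y^{-2}+2|x-y|x^{-3}$ for $x,y>0$. Take $x=\gamma_{\vartheta,ij}$ and $y=\rho_\vartheta\gamma_{*,ij}$ for $i\le q<j$. With (A.10) and Lemma 5.1(i), this gives
$$v_\vartheta\le v+C\gamma_\vartheta^{-3}|Z_\vartheta|+C\Gamma^{-5/2}+o_{\mathrm P}(1).$$
Insert this in (A.11). If $\Gamma_0$ is large enough, the term in $\gamma_\vartheta^{-3}|Z_\vartheta|$ is at most the penalty. This proves (A.13) in the second case too.

*Step 5: proof of (5.3).* By (A.9) and (A.13), the test rejects on the event of Step 4 whenever
$$T_*(Z_*)>z_\alpha\sqrt{1+v}+C\Gamma^{-9/4}+o_{\mathrm P}(1).$$
Given the true lengths, $T_*$ is a fixed $C$-Lipschitz function and $Z_*$ has the law of $Z_*^\circ$. Moreover, $\delta_*\to\delta$ and $v_*\to v$ in probability. Lemmas 5.1(iii) and 3.2 show that the lower limit of the power is at least
$$\Phi\Big(\frac\delta{\sqrt{1+v}}-z_\alpha\Big)-C\Gamma^{-9/4}.$$
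Letting $\Gamma\uparrow\gamma_\infty$ gives (5.3), including the case $v=0$.

(iii) By (i), the test is locally valid. Its power does not depend on the orientation of the eigenvectors. The claim now follows from (5.3) and Proposition 4.1. ∎

**Proof of Proposition 5.2.** Part (i) is proved exactly as Proposition 5.1(i). For (ii), note that $\Omega$ commutes with $\beta\beta'$ at every null candidate. Hence
$$(I-\beta\beta')Y_\vartheta\beta=\omega_1^{1/2}\Omega^{1/2}(I-\beta\beta')Z_\vartheta\beta .$$
Since $\Omega_*$ is fixed and invertible, Lemma 5.1 gives $S^\beta(Z_\vartheta)=S^\beta(\Delta_n)+o_{\mathrm P}(1)$ uniformly over $\mathcal C_n\cap\mathcal H_0^\beta$. This set contains $\vartheta_*$ with probability tending to one. Finally, $S^\beta(\xi)$ is $\chi^2_{k-1}$, so by Lemma 5.1(iii) the critical values tend uniformly to $\chi^2_{k-1,1-\alpha}$ in probability. The result follows because the limit law of $S^\beta(\Delta_n)$ is continuous. ∎

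## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34** 122–148.

Beran, R. and Srivastava, M. S. (1985). Bootstrap tests and confidence regions for functions of a covariance matrix. *Ann. Statist.* **13** 95–115.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

Davis, A. W. (1977). Asymptotic theory for principal component analysis: Non-normal case. *Austral. J. Statist.* **19** 206–212.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *J. Econometrics* **133** 443–477.

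Dümbgen, L. (1998). Perturbation inequalities and confidence sets for functions of a scatter matrix. *J. Multivariate Anal.* **65** 19–35.

Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* **3** 1189–1242.

Efron, B. (1985). Bootstrap confidence intervals for a class of parametric problems. *Biometrika* **72** 45–58.

Efron, B. and Tibshirani, R. (1998). The problem of regions. *Ann. Statist.* **26** 1687–1718.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* **33** 1124–1147.

Hall, P., Lee, Y. K., Park, B. U. and Paul, D. (2009). Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues. *Bernoulli* **15** 380–401.

Hallin, M. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape. I. Optimal rank-based tests for sphericity. *Ann. Statist.* **34** 2707–2756.

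Hallin, M., Paindaveine, D. and Verdebout, T. (2010). Optimal rank-based testing for principal components. *Ann. Statist.* **38** 3245–3299. arXiv:1211.2117.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika* **43** 128–136.

Paindaveine, D., Peralvo Maroto, L. and Verdebout, T. Rank tests for PCA under weak identifiability. Manuscript, Université libre de Bruxelles.

Paindaveine, D., Remy, J. and Verdebout, T. (2020a). Testing for principal component directions under weak identifiability. *Ann. Statist.* **48** 324–345.

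Paindaveine, D., Remy, J. and Verdebout, T. (2020b). Sign tests for weak principal directions. *Bernoulli* **26** 2987–3016.

Perry, R., Panigrahi, S., Bien, J. and Witten, D. (2024). Inference on the proportion of variance explained in principal component analysis. arXiv:2402.16725.

Sheena, Y. (2012). Inference on the eigenvalues of the covariance matrix of a multivariate normal distribution: geometrical view. arXiv:1211.5733.

Wang, Z., Yang, Q. and Han, X. (2026). Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538.

Xu, X., Wen, M. and Feng, L. (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.
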